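# LAW OF LARGE NUMBERS FOR DISCRETELY OBSERVED RANDOM FUNCTIONS: AN EXACT CRITERION UNDER DOUBLING RANDOM DESIGNS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Averages of $d$th tensor powers of linearly interpolated, independent and identically distributed continuous random functions are studied in the uniform norm. Let the $n$th curve be observed at $M_n\to\infty$ independent points from an atomless distribution with full support, where $M_n$ is non-decreasing and $M_{2n}=O(M_n)$. If the target surface exists as a Pettis integral, the strong law is shown to hold if and only if the $d$th power of the largest absolute observation on the $n$th curve is almost surely $o(n)$. This is equivalent to an explicit moment condition, strictly weaker than Bochner integrability. For uniformly distributed points and non-decreasing $M_n$, the criterion fails whenever $M_{2n}/M_n$ is unbounded. For Bochner integrable data, the exact condition on an arbitrary design is also found. Applications to mean functions under measurement errors and to covariance surfaces are given.

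KEY WORDS AND PHRASES: functional data, necessary and sufficient conditions, Pettis integral, random design, strong law of large numbers.

## 1. INTRODUCTION

For completely observed copies of a continuous random function $X$, the strong law of large numbers (SLLN) for the $d$th tensor power holds exactly when $E\|X\|^d<\infty$ (Ledoux and Talagrand, 2011, Corollary 7.10). Functional data, however, are recorded at finitely many points and must be reconstructed before they are averaged. Following a pointwise result of Nagy et al. (2016), Nagy and Gijbels (2017, Theorem 1) proved that $E\|X\|^d<\infty$ remains sufficient for reconstructed curves. They assume that the observation points are independent of the curves and that their mesh tends to zero. Their theorem does not say which conditions are necessary.

We determine the exact moment condition for linear interpolation at random points. Let the $n$th curve be observed at $M_n\to\infty$ independent points from an atomless distribution $\mu$ with support $[0,1]$, and let $M_n$ be comparable to a non-decreasing doubling sequence. If $t\mapsto E|X(t)|^d$ is finite and continuous, then the SLLN holds if and only if

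$$\sum_{n=1}^\infty E\min\Big\{1,\;M_n\,\mu\big(\{t:|X(t)|^d>n\}\big)\Big\}<\infty . \tag{1}$$

For even $d$ the continuity assumption is necessary too. Formally setting $M_n=\infty$ in (1) gives back $E\|X\|^d<\infty$. For the designs above, (1) can hold although $\|X\|$ has no moment of any positive order. For uniform $\mu$ and non-decreasing $M_n$, we show that doubling is precisely what makes the criterion valid. We also sharpen the theorem of Nagy and Gijbels in its own setting: independence of the design is removed, and the mesh condition is replaced by one that is necessary for linear interpolation.

Related work on the uniform norm concerns rates for smoothing estimators, under assumptions that make $\|X\|$ integrable. Li and Hsing (2010) require a moment of $\|X\|$ of order above two for the mean and above four for the covariance. Berger et al. (2023) obtain minimax rates for Hölder paths with a square integrable Hölder constant; see Berger and Holzmann (2024) for covariances. Sufficient conditions and bounds for maxima of many sample means are given by Hill (2025) and Basu and Kuchibhotla (2025). Our criterion is closer in spirit to the SLLN for $U$-statistics, where integrability is likewise not necessary (Latała and Zinn, 2000). Its consequence for measurement errors parallels the theorems of Hsu and Robbins (1947), Erdős (1949), and Baum and Katz (1965).

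Section 2 fixes the setting. The laws of large numbers are stated in Section 3 and applied in Section 4. Proofs are collected in the Appendix.

## 2. NOTATION AND PRELIMINARIES

Fix $d\in\mathbb N$. Write $\|\cdot\|$ for the uniform norm and $y^+=\max\{y,0\}$. The notation $a_n\asymp b_n$ means that $a_n/b_n$ is bounded away from zero and infinity. For $x\in\mathcal C([0,1])$ and $y\in\mathcal C([0,1]^d)$ put

$$x^{\otimes d}(t_1,\dots,t_d)=\prod_{j=1}^d x(t_j),\qquad \mathcal M(y,\delta)=\sup_{\|s-t\|_E\le\delta}|y(s)-y(t)|,$$

where $\|\cdot\|_E$ is the Euclidean norm. Note that $\|x^{\otimes d}\|=\|x\|^d$.

Let $X,X_1,X_2,\dots$ be independent and identically distributed (i.i.d.) in $\mathcal C([0,1])$. We assume throughout that $E|X(t)|^d<\infty$ for every $t$, so that $T(t)=E[X^{\otimes d}(t)]$ is defined pointwise.

The curve $X_i$ is observed at $\mathcal T_i=(\tau_{1,i},\dots,\tau_{M_i,i})$, where $M_i\ge1$ and $0\le\tau_{1,i}<\dots<\tau_{M_i,i}\le1$. With $\tau_{0,i}=0$ and $\tau_{M_i+1,i}=1$, the mesh is $\nu(\mathcal T_i)=\max_j(\tau_{j+1,i}-\tau_{j,i})$. Let $L_ix$ be the piecewise linear interpolant of $x$ at $\mathcal T_i$, constant before the first point and after the last. Unless stated otherwise, the reconstruction is $\tilde X_i=L_iX_i$, so that $\|\tilde X_i\|=\max_j|X_i(\tau_{j,i})|$. The estimators of $T$ are

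$$T_n=\frac1n\sum_{i=1}^nX_i^{\otimes d},\qquad \tilde T_n=\frac1n\sum_{i=1}^n\tilde X_i^{\otimes d}.$$

Nagy and Gijbels (2017) allow a general reconstruction $x\mapsto\tilde x$ and use three conditions:

- **(D.1)** $\mathcal T_n$ is independent of $X_n$ for each $n$;
- **(D.2)** $\nu(\mathcal T_n)\to0$ a.s.;
- **(D.3)** for some $C,D>0$, every $x$ observed at $\mathcal T$ satisfies $\|x^{\otimes d}-\tilde x^{\otimes d}\|\le D\,\mathcal M(x^{\otimes d},C\nu(\mathcal T))$.

By their Lemma 2, linear interpolation satisfies (D.3). We keep the labels of their Theorem 1 for the statements

- **(i)** $E\|X\|^d<\infty$;
- **(iii)** $\|T_n-T\|\to0$ a.s.;
- **(iv)** $\|\tilde T_n-T\|\to0$ a.s.

Statements (i) and (iii) are equivalent to each other, and to a moment continuity property (ii) that is not needed here. Their theorem asserts that these imply (iv) under (D.1)–(D.3).

Statement (i) says that $T$ exists as a Bochner integral. We shall use the weaker condition

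- **(W)** the function $t\mapsto E|X(t)|^d$ is continuous on $[0,1]$.

It means that $T$ exists as a weak integral.

**Lemma 1.** *The following statements are equivalent:*

- *(a) condition (W) holds;*
- *(b) $\kappa_K:=\sup_tE(|X(t)|^d-K)^+\to0$ as $K\to\infty$;*
- *(c) $X^{\otimes d}$ is Pettis integrable in $\mathcal C([0,1]^d)$.*

Our conditions on the design are the following:

- **(D.2′)** $\frac1n\sum_{i=1}^n\nu(\mathcal T_i)\to0$ a.s.;
- **(R.1)** the vectors $\mathcal T_n$ are independent of each other and of the curves, and $\mathcal T_n$ is an ordered i.i.d. sample of non-random size $M_n\to\infty$ from an atomless distribution $\mu$ with support $[0,1]$;
- **(R.2)** $M_n\asymp m_n$ for a positive non-decreasing sequence that is *doubling*, that is, $m_{2n}\le Am_n$ for some $A\ge1$ and all $n$.

Condition (R.2) covers, for instance, $M_n\asymp n^a$ with $a>0$ and $M_n\asymp\log(n+1)$. It implies that $M_n$ grows at most polynomially. We abbreviate $\mu(\{t:x(t)>y\})$ to $\mu(x>y)$.

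**Lemma 2.** *Condition (R.1) implies (D.2′).*

The same is not true of (D.2). If $\mu$ is uniform and $\sum_n2^{-M_n}=\infty$, then a.s. infinitely many $\mathcal T_n$ miss $[0,1/2]$. For independent designs, Lemma 1 of Nagy and Gijbels (2017) therefore needs a growth condition on $M_n$.

## 3. SLLN FOR TENSORS: NECESSARY AND SUFFICIENT CONDITIONS

We first keep the moment assumption (i) and identify what is required of the design.

**Theorem 1.** *For any reconstruction satisfying (D.3), conditions (i) and (D.2′) imply (iv), whatever the dependence between the design and the curves. Conversely, if (iv) holds for linear interpolation of the non-random curve $X(t)=1+t^2$, then (D.2′) holds.*

Our main result identifies what is required of the distribution of $X$.

**Theorem 2.** *Assume (R.1) and (R.2). If (W) holds, then the following statements are equivalent:*

- *(iv) $\|\tilde T_n-T\|\to0$ a.s.;*
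- *(v) $\frac1n\max_{j\le M_n}|X_n(\tau_{j,n})|^d\to0$ a.s.;*
- *(vi) $\sum_nE\min\{1,M_n\,\mu(|X|^d>n)\}<\infty$;*
- *(vii) $\sum_nM_n\,E\,\mu(|X|^d>R+n)<\infty$ for some integrable random variable $R\ge0$.*

*If $d$ is even or $X\ge0$, then (iv) implies (W). In these cases (iv) holds if and only if both (W) and (vi) hold.*

For $M_n\asymp n^a$, statement (vii) says that $|X(t)|^d\le R+U(t)$ for some $R\ge0$ and $U\ge0$ with $ER<\infty$ and $E\int U^{1+a}d\mu<\infty$. Statement (i) is the case $U=0$. Taking $R=0$ instead shows that, under (R.1) and (R.2) with $M_n=O(n^a)$ and $a>0$, the pointwise condition

$$\sup_tE|X(t)|^{d(1+a)}<\infty \tag{2}$$

is sufficient for (iv).

Random sizes are covered by conditioning on them, provided that they are independent of the curves and of the sampled points and that $M_n\asymp m_n$ a.s. for a non-random $m_n\to\infty$ as in (R.2). One then reads $m_n$ for $M_n$ in (vi) and (vii).

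The doubling condition cannot be relaxed.

**Theorem 3.** *Assume (R.1) with $\mu$ uniform, $M_n$ non-decreasing, and $\sup_nM_{2n}/M_n=\infty$. Then there are non-negative continuous random functions $X$ and $X'$ such that:*

- *(a) both satisfy (W), (v), (vi) and (vii);*
- *(b) $X(t)$ and $X'(t)$ have the same law for every $t$, and a.s. $\mu(X>y)=\mu(X'>y)$ for all $y$;*
- *(c) statement (iv) holds for $X'$, whereas for $X$ it fails even in probability.*

By (b), the unordered observed values of $X$ and $X'$ have the same law. For such designs, therefore, no condition on this law and on the one-dimensional marginals can characterize (iv).

If slightly more than (W) is assumed, the equivalence of (iv) and (v) extends to other designs, including deterministic grids, and has a version with rates.

**Theorem 4.** *Let the sequence $\{\mathcal T_n\}$ be independent of $\{X_n\}$, with $M_n=O(n^a)$ a.s. for some $a>0$. Let $1\le p<2$, and suppose that $\sup_tE|X(t)|^r<\infty$ for some $r>dp$. Put $\bar T_n=E[\tilde T_n\mid\mathcal T_1,\mathcal T_2,\dots]$. Then*

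$$n^{1-1/p}\|\tilde T_n-\bar T_n\|\to0\ \text{a.s.}\quad\Longleftrightarrow\quad n^{-1/p}\|\tilde X_n\|^d\to0\ \text{a.s.}$$

*Moreover, $\|\bar T_n-T\|\le\frac1n\sum_{i=1}^n\mathcal M(T,\sqrt d\,\nu(\mathcal T_i))$. In particular, if (D.2′) also holds, then (iv) and (v) are equivalent.*

Theorem 4 follows from the classical truncation method of Fuk and Nagaev (1971) and a union bound over all observation points, which the surplus moment makes possible. Under (W) alone there is no surplus. In the proof of Theorem 2 the union bound is replaced by a level crossing inequality.

## 4. APPLICATIONS TO MEAN AND COVARIANCE ESTIMATION

Suppose that the recorded values are $X_i(\tau_{j,i})+\varepsilon_{j,i}$. The errors are i.i.d. copies of a variable $\varepsilon$ with mean zero, independent of the curves and of the design. Write $\tilde\varepsilon_i$ for the linear interpolant of the errors on the $i$th curve, so that the reconstructed curve is $\tilde X_i+\tilde\varepsilon_i$.

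**Theorem 5.** *Assume (R.1), (R.2), and (W) with $d=1$. Then*

$$\Big\|\frac1n\sum_{i=1}^n(\tilde X_i+\tilde\varepsilon_i)-EX\Big\|\to0\quad\text{a.s.}$$

*if and only if (vi) holds with $d=1$ and $\sum_nM_nP(|\varepsilon|>n)<\infty$.*

For $M_n\asymp n^a$, the exact requirement on the errors is thus $E|\varepsilon|^{1+a}<\infty$.

Return to observations without errors. Let $\sigma(s,t)=\operatorname{cov}(X(s),X(t))$, and put

$$\bar X_n=\frac1n\sum_{i=1}^n\tilde X_i,\qquad\tilde\sigma_n=\frac1n\sum_{i=1}^n(\tilde X_i-\bar X_n)^{\otimes2}.$$

Here no assumption on $X$ is needed beyond the pointwise existence of $\sigma$.

**Theorem 6.** *Assume (R.1), (R.2), and $E[X(t)^2]<\infty$ for all $t$. Then $\|\tilde\sigma_n-\sigma\|\to0$ a.s. if and only if $t\mapsto\operatorname{var}X(t)$ is continuous and (vi) holds with $d=2$.*

### 4.1. Random Peak Example

Let $H\ge1$ and $\Theta$ be independent, with $\Theta$ uniform on $[0,1]$. For $\beta\ge0$ set

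$$X(t)=H\,(1-H^\beta|t-\Theta|)^+ .$$

For all $r>0$ and $K\ge0$,

$$E[X(t)^r\mathbb I(H>K)]\le2E[H^{r-\beta}\mathbb I(H>K)].$$

With $\beta=d(1+a)$, condition (2) therefore holds for every law of $H=\|X\|$. Hence (iv) does not imply (i) for any design satisfying (R.1) and (R.2).

Now let $\mu$ be uniform, $M_n\asymp n^a$, and $EH^{d-\beta}<\infty$, so that (W) holds. The quantity $\mu(X^d>n)$ vanishes for $n\ge H^d$, never exceeds $2H^{-\beta}$, and is at least $H^{-\beta}/2$ for $n<(H/2)^d$. For large $H$, the series inside the expectation in (vi) is consequently of order $H^d\min\{1,H^{ad-\beta}\}$. Theorem 2 gives

$$\text{(iv)}\quad\Longleftrightarrow\quad E\,H^{\,d-(\beta-ad)^+}<\infty .$$

For $\beta=ad$ and $P(H>y)=y^{-d}$, statement (iv) fails although $\sup_tE[X(t)^r]<\infty$ for every $0<r<d(1+a)$. The exponent in (2) is thus optimal.

## APPENDIX: PROOFS OF THE RESULTS

**Proof of Lemma 1.** (a) $\Rightarrow$ (b). The functions $E(|X(t)|^d-K)^+=E|X(t)|^d-E\min\{|X(t)|^d,K\}$ are continuous in $t$ and decrease to zero as $K\to\infty$. Apply Dini's theorem.

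(b) $\Rightarrow$ (c). Since $|X^{\otimes d}(t)|\le\frac1d\sum_j|X(t_j)|^d$, the family $\{X^{\otimes d}(t)\}$ is uniformly integrable. Thus $t\mapsto E[\mathbb I(B)X^{\otimes d}(t)]$ is continuous for each event $B$. By the Riesz representation theorem and Fubini's theorem, this function is the Pettis integral over $B$.

(c) $\Rightarrow$ (a). If $t_k\to t$, then $E[\mathbb I(B)X(t_k)^d]$ has a finite limit for each event $B$. A sequence of integrable variables with this property is uniformly integrable, by the Vitali–Hahn–Saks theorem. Hence $E|X(t_k)|^d\to E|X(t)|^d$. $\square$

**Proof of Lemma 2.** Divide $[0,1]$ into $k$ equal intervals. With probability tending to one, $\mathcal T_n$ meets all of them, and then $\nu(\mathcal T_n)\le2/k$. Thus $E\nu(\mathcal T_n)\to0$. The claim follows from the SLLN for independent, uniformly bounded variables. $\square$

**Proof of Theorem 1.** We use a variant of the argument behind the ergodic theorem of Maker (1940). Let $\delta,K>0$. Distinguishing whether $C\nu(\mathcal T_i)\le\delta$ or not gives

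$$\mathcal M(X_i^{\otimes d},C\nu(\mathcal T_i))\le\mathcal M(X_i^{\otimes d},\delta)+2(\|X_i\|^d-K)^++\frac{2KC}{\delta}\,\nu(\mathcal T_i).$$

By (D.3), (D.2′) and the scalar SLLN, almost surely

$$\limsup_n\|\tilde T_n-T_n\|\le D\,E\mathcal M(X^{\otimes d},\delta)+2D\,E(\|X\|^d-K)^+ .$$

By (i) and dominated convergence, the right side tends to zero as $\delta\to0$ and $K\to\infty$. Together with (iii), this proves (iv).

For the converse let $x(t)=1+t^2$. We use that $y^d-z^d\ge y-z$ for $y\ge z\ge1$. Evaluating (iv) at $(0,\dots,0)$ and $(1,\dots,1)$ shows that the Cesàro means of $\tau_{1,i}^2$ and of $1-\tau_{M_i,i}$ tend to zero. On $[0,\tau_{M_i,i}]$ we have $L_ix\ge x$, and the integral of $L_ix-x$ over an interior gap of length $g$ is $g^3/6$. Therefore

$$\int_0^1\big((L_ix)^d-x^d\big)\,dt\ge\frac16\sum_{j=1}^{M_i-1}(\tau_{j+1,i}-\tau_{j,i})^3-2^d(1-\tau_{M_i,i}).$$

The Cesàro means of the left side tend to zero, by (iv) on the diagonal. Hence so do those of $\nu(\mathcal T_i)^3$, and Jensen's inequality gives (D.2′). $\square$

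### Auxiliary Results for the proof of Theorem 2

The first lemma is an inequality of Fuk–Nagaev type. We give a direct proof.

**Lemma 3.** *Let $q\ge1$ and $b>0$. If $\xi_1,\dots,\xi_n\ge0$ are independent and $\sum_iE\xi_i\le2^{-q}b$, then*

$$P\Big(\sum_i\xi_i>b\Big)\le4^q\sum_iE\min\{1,\xi_i/b\}^{q+1}.$$

*Proof.* Put $\zeta_i=\min\{\xi_i,b\}$, $S=\sum_i\zeta_i$ and $g(s)=((s-b/2)^+)^q$. Then $g(S)\le2^{q-1}(g(S-\zeta_i)+\zeta_i^q)$. Multiply by $\zeta_i$, take expectations, and sum over $i$. Independence and monotonicity of $g$ yield

$$E[Sg(S)]\le2^{q-1}\,ES\;Eg(S)+2^{q-1}\sum_iE\zeta_i^{q+1}.$$

Since $2^{q-1}ES\le b/2$, it follows that $E((S-b/2)^+)^{q+1}\le2^{q-1}\sum_iE\zeta_i^{q+1}$. The event $\sum_i\xi_i>b$ implies $S\ge b$, so Markov's inequality finishes the proof. $\square$

The next lemma bounds a supremum through upcrossings, an idea that goes back to Rice (1945).

**Lemma 4.** *Let $W_1,\dots,W_n$ be independent, non-negative, right-continuous random step functions on $[0,1]$, and let $S=\sum_iW_i$. Define measures $\Lambda_i$ by*

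$$\Lambda_i(B)=E\sum_{t\in B,\,t>0}\big(W_i(t)-W_i(t-)\big)^+ .$$

*Then, for every $b>0$,*

$$P(\|S\|>3b)\le\sum_iP(\|W_i\|>b)+P(S(0)>b)+\frac1b\sum_i\int P(S(t)>b)\,\Lambda_i(dt).$$

*Proof.* Suppose that $\|S\|>3b$, $S(0)\le b$ and $\max_i\|W_i\|\le b$. The function $(S-2b)^+$ starts at zero and reaches a value above $b$, so its upward jumps add up to more than $b$. They occur at points where $S(t)>2b$, and at these points $S(t)-W_i(t)>b$ for every $i$. Hence

$$b\le\sum_i\sum_{t>0}\big(W_i(t)-W_i(t-)\big)^+\,\mathbb I\big(S(t)-W_i(t)>b\big).$$

Since $S-W_i$ is independent of $W_i$, the $i$th summand has expectation $\int P(S(t)-W_i(t)>b)\,\Lambda_i(dt)$. Use $S-W_i\le S$ and Markov's inequality. $\square$

These two inequalities control the part of the data that has no integrable envelope. The next lemma allows arbitrary dependence among the values on one curve.

**Lemma 5.** *Assume (R.1) and (R.2), and fix $q\ge1$ with $2^q>A$. Let $U\ge0$ be a continuous random function such that*

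$$\kappa=\sup_tEU(t)<\infty,\qquad\sum_nM_n\,E\,\mu(U>n)<\infty .$$

*Let $u_{j,i}\ge0$, $1\le j\le M_i$, be random variables such that the pairs $(\mathcal T_i,(u_{j,i})_j)$ are independent. Suppose that, given $\mathcal T_i$, the law of $u_{j,i}$ is that of $U(s)$ at $s=\tau_{j,i}$. Then the linear interpolants $\tilde u_i$ of these values satisfy*

$$\limsup_n\Big\|\frac1n\sum_{i=1}^n\tilde u_i\Big\|\le2^{q+4}\kappa\quad\text{a.s.}$$

*Proof.* We may assume that $\kappa>0$ and, after rescaling $m_n$, that $M_n\le m_n$. Put $u_{0,i}=u_{M_i+1,i}=0$. Define

$$W_i=u_{j,i}+u_{j+1,i}\quad\text{on }[\tau_{j,i},\tau_{j+1,i}),\qquad j=0,\dots,M_i,$$

with the last interval closed at $1$. Then $0\le\tilde u_i\le W_i$. The jump of $W_i$ at $\tau_{j,i}$ is at most $u_{j+1,i}$. Conditioning on $\mathcal T_i$ therefore gives

$$EW_i(t)\le2\kappa,\qquad\Lambda_i\le\kappa M_i\,\mu. \tag{3}$$

Let $\eta=U(\tau)$, where $\tau\sim\mu$ is independent of $U$. Fix $n$ and set

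$$S_n=\sum_{i\le n}W_i,\quad b=2^{q+1}\kappa n,\quad\phi(y)=\min\{1,y/b\}^{q+1},\quad e_n=E\phi(2\eta).$$

Since $\phi(y+z)\le\phi(2y)+\phi(2z)$, we have for $i\le n$

$$E\phi(\|W_i\|)\le E\sum_{j=1}^{M_i}\phi(2u_{j,i})=M_ie_n\le m_ne_n. \tag{4}$$

Next, condition on one point of the unordered sample being at $s$. The gap to its right has $\mu$-mass above $v$ with probability at most $(1-v)^{M_i-1}$, so its expected mass is at most $1/M_i$. The same holds on the left. With $f(s)=E\phi(2U(s))$, this gives

$$\int E\phi(W_i(t))\,\mu(dt)\le E\sum_{j=1}^{M_i}f(\tau_{j,i})\,\mu([\tau_{j-1,i},\tau_{j+1,i}])\le2\int f\,d\mu=2e_n. \tag{5}$$

By (3), Lemma 3 applies to $S_n(t)$ for every $t$. From (4) and (5) we obtain

$$P(S_n(0)>b)\le4^qnm_ne_n,\qquad\int P(S_n(t)>b)\,\mu(dt)\le2\cdot4^qne_n .$$

Inserting these bounds, together with (3) and (4), into Lemma 4 yields

$$P(\|S_n\|>3b)\le3\cdot4^qnm_ne_n\le c\,nm_n\,E\min\{1,\eta/n\}^{q+1}, \tag{6}$$

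where $c$ depends only on $q$ and $\kappa$.

We claim that the right side is summable along $n=2^k$. Put

$$G(y)=\sum_{k\ge0}2^km_{2^k}\min\{1,2^{-k}y\}^{q+1}.$$

Because $A<2^q$, the function $G$ is bounded on $[0,2]$. For $2^l<y\le2^{l+1}$ with $l\ge1$,

$$G(y)\le2^{l+1}m_{2^l}+2^{l+q+1}m_{2^l}\sum_{k>l}(2^{-q}A)^{k-l},\qquad\sum_{n<y}m_n\ge\frac{2^{l-1}m_{2^l}}{A}.$$

Thus $G(y)\le c'(1+\sum_{n<y}m_n)$ for a constant $c'$. Since $P(\eta>n)=E\mu(U>n)$ and $m_n\asymp M_n$, we get $EG(\eta)<\infty$, as claimed.

By (6) and the Borel–Cantelli lemma, a.s. $\|S_{2^k}\|\le3\cdot2^{q+1}\kappa2^k$ for all large $k$. As $S_n$ is non-decreasing in $n$, it follows that $\limsup_n\|S_n\|/n\le12\cdot2^q\kappa$. $\square$

The last lemma reduces tensor surfaces to non-negative curves.

**Lemma 6.** *Assume (W) and (D.2′). Let $(X_i,R_i)$ be i.i.d., with $R_i\ge0$ integrable, and put $U_i^K=(|X_i|^d-R_i-K)^+$. Then (iv) holds provided that*

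$$\lim_{K\to\infty}\limsup_n\Big\|\frac1n\sum_{i=1}^nL_iU_i^K\Big\|=0\quad\text{a.s.} \tag{7}$$

*Proof.* Fix $K\in\mathbb N$. Let $Y_i$ be $X_i$ clipped at $\pm(R_i+K)^{1/d}$, and let $Z_i=X_i-Y_i$. Then $|Y_i|\le|X_i|$, $E\|Y_i\|^d<\infty$ and $|Z_i|^d\le U_i^K$.

The function $\psi(y,z)=(y^{1/d}+z^{1/d})^d-y$ is continuous and non-decreasing in each of $y,z\ge0$, and $\psi(y,0)=0$. Expand $(L_iY_i+L_iZ_i)^{\otimes d}$ and apply Hölder's inequality to the average over $i$ of each term containing $Z_i$. Since $|L_ix|^d\le L_i(|x|^d)$, this gives

$$\Big\|\tilde T_n-\frac1n\sum_{i=1}^n(L_iY_i)^{\otimes d}\Big\|\le\psi\Big(\Big\|\frac1n\sum_{i=1}^nL_i(|Y_i|^d)\Big\|,\ \Big\|\frac1n\sum_{i=1}^nL_iU_i^K\Big\|\Big).$$

The same expansion under the expectation gives $\|T-EY_1^{\otimes d}\|\le\psi(\kappa_0,\kappa_K)$.

By Theorem 1, the average of $(L_iY_i)^{\otimes d}$ converges uniformly to $EY_1^{\otimes d}$ a.s. By Theorem 1 with tensor order one, applied to $|Y_i|^d$, the first argument of $\psi$ in the display converges a.s. to a limit not exceeding $\kappa_0$. Let $n\to\infty$ and then $K\to\infty$, using (7) and Lemma 1. $\square$

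**Proof of Theorem 2.**

(iv) $\Rightarrow$ (v). The surface $T$ is a uniform limit of continuous functions, so it is continuous and bounded. Hence $\tilde X_n^{\otimes d}/n=\tilde T_n-\frac{n-1}n\tilde T_{n-1}\to0$ uniformly, which is (v). If $d$ is even or $X\ge0$, then $T(t,\dots,t)=E|X(t)|^d$. This proves the last assertion of the theorem.

(v) $\Rightarrow$ (vi). The events $\{\|\tilde X_n\|^d>n\}$ are independent, so their probabilities are summable by the Borel–Cantelli lemma. With $\pi_n=\mu(|X|^d>n)$,

$$P(\|\tilde X_n\|^d>n)=E[1-(1-\pi_n)^{M_n}]\ge\tfrac12E\min\{1,M_n\pi_n\}. \tag{8}$$

(vi) $\Rightarrow$ (vii). The variable $\Gamma=\sum_n\min\{1,m_n\pi_n\}$ is integrable. Let $R$ be the largest $n$ with $m_n\pi_n>1$, and $R=0$ if there is none. It is finite because $X$ is bounded. If $R\ge1$, then each of the at least $R/2$ integers $n\in[R/2,R]$ satisfies $m_n\pi_n\ge m_R\pi_R/A>1/A$. Thus $R\le2A\Gamma$, and $R$ is integrable. Moreover,

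$$\sum_{n\ge1}m_n\,\mu(|X|^d>R+n)\le\sum_{n\ge1}m_{R+n}\pi_{R+n}\le\Gamma,$$

since no term of the middle sum exceeds one. Taking expectations gives (vii).

(vii) $\Rightarrow$ (iv). Statement (iv) depends only on the joint law of the curves and the design. We may therefore take $(X_i,R_i)$ to be i.i.d. copies of $(X,R)$, independent of the design. Apply Lemma 5 with $U=(|X|^d-R-K)^+$ and $u_{j,i}=U_i^K(\tau_{j,i})$. Its series condition follows from (vii), and $\sup_tEU(t)\le\kappa_K$. The upper limit in (7) is thus at most $2^{q+4}\kappa_K$, which tends to zero by Lemma 1. Lemmas 2 and 6 now give (iv). $\square$

**Proof of Theorem 3.**

*Construction.* For $l\ge2$ choose integers $n_l$ such that $h_l=n_l/l$ is increasing, $h_l\ge2^l$, and

$$M_{2n_l}/M_{n_l}\ge2^{l+2}\,l^{\,l+3}. \tag{9}$$

Let $I_l$ be the interval with left endpoint $2^{-l}$ and length $2^{-l}/M_{n_l}$. These intervals have disjoint interiors. Divide $I_l$ into $l$ equal blocks, and each block into $J_l=l^{\,l+1}$ equal cells. Let $g^l_{k,j}$ be the trapezoid function that equals one on the middle half of the $j$th cell of the $k$th block and vanishes outside the interior of that cell.

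Give a curve *level* $l$ with probability $1/h_l$, and put $X=X'=0$ with the remaining probability. At level $l$, draw $k_1,\dots,k_{J_l}$ independently and uniformly from $\{1,\dots,l\}$, and set

$$X=h_l^{1/d}\sum_{j=1}^{J_l}g^l_{k_j,j},\qquad X'=h_l^{1/d}\sum_{j=1}^{J_l}g^l_{k_1,j}.$$

Part (b) is immediate.

*Part (a).* The following arguments apply to both functions. For $t\in I_l$ we have $E(X(t)^d-K)^+\le\mathbb I(h_l>K)/l$, so (W) holds by Lemma 1. Also

$$\sum_nM_nE\mu(X^d>n)\le\sum_lM_{n_l}\mu(I_l)<\infty,$$

which gives (vi) and (vii).

Call the $i$th curve *early* if it has a level $l$ with $i\le n_l$ and $\mathcal T_i$ meets $I_l$. The expected number of early curves is at most $\sum_ln_lh_l^{-1}M_{n_l}\mu(I_l)=\sum_ll2^{-l}$, so a.s. there are finitely many. If $n_l<i\le n_{l+1}$ and the $i$th curve is not early, then $\|\tilde X_i\|^d\le h_l<i/l$. This proves (v).

*Failure of (iv) for $X$.* The number of curves of level $l$ with index in $(2n_l,3n_l]$ is binomial with mean $l$. By Chebyshev's inequality it is at least $\lceil l/2\rceil$ with probability tending to one. Take the first $\lceil l/2\rceil$ such curves.

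For each $j$, all of them choose the same $k_j$ with probability at least $l^{-l}$, independently over $j$. They therefore share a cell with probability at least $1-e^{-l}$. Select the first shared cell; this choice is independent of the design.

By (9), a quarter of this cell has length at least $l/M_{2n_l}$. Except with probability at most $2le^{-l}$, each selected curve is observed in both the second and the third quarter. All their interpolants then equal $h_l^{1/d}$ at the midpoint $s$ of the cell. Thus, with probability tending to one,

$$\tilde T_{3n_l}(s,\dots,s)\ge\frac{(l/2)h_l}{3n_l}=\frac16,\qquad T(s,\dots,s)=\frac1l .$$

*Validity of (iv) for $X'$.* We verify (7) with $R_i=0$. Fix $K$, and let $l_0$ be the least $l$ with $h_l>K$.

Suppose that the $i$th curve has a level $l\ge l_0$ with $n_l<i$. Let $B_i$ be the union of the intervals $[\tau_{j-1,i},\tau_{j+1,i})$ over those $j\in\{1,\dots,M_i\}$ for which $\tau_{j,i}$ lies in the interior of the block chosen by this curve. For $j=M_i$ the interval is taken closed at $1$. Put $W_i=h_l\mathbb I_{B_i}$. For all other curves put $W_i=0$. Each $B_i$ is an interval or is empty, and $L_iU_i^K\le W_i$ unless the curve is early.

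Given the design, the event $t\in B_i$ requires one of at most two specified points to lie in the interior of the chosen block. Each point is interior to at most one block, and a block of level $l$ is chosen with probability $1/(lh_l)$. Hence $EW_i(t)\le2/l_0$.

Let $l\ge l_0$ and $n_l<n\le n_{l+1}$, and put $S_n=\sum_{i\le n}W_i$ and $b=12n/l_0$. For $i\le n$ we have $\|W_i\|\le h_l\le b$ and $\Lambda_i([0,1])\le E\|W_i\|\le l$. Chernoff's bound gives

$$P(S_n(t)>b)\le\big(e\,ES_n(t)/b\big)^{b/h_l}\le2^{-b/h_l}.$$

By Lemma 4,

$$P(\|S_n\|>36n/l_0)\le(1+ll_0)\,2^{-12ln/(l_0n_l)}.$$

The $r$th power of two above $n_l$ exceeds $rn_l$. Summing these bounds over all powers of two $n>n_{l_0}$ therefore gives at most

$$\sum_{l\ge l_0}\sum_{r\ge1}(1+ll_0)2^{-12lr/l_0}<\infty .$$

By the Borel–Cantelli lemma and monotonicity, $\limsup_n\|S_n\|/n\le72/l_0$ a.s. The finitely many early curves do not affect (7), and $l_0\to\infty$ as $K\to\infty$. Lemmas 2 and 6 complete the proof. $\square$

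**Proof of Theorem 4.** Condition on the design. Put $\xi_i=\tilde X_i^{\otimes d}$ and $s=\min\{r/d,2\}>p$. By the inequalities of Hölder and Jensen,

$$E|\xi_i(t)|^s\le c:=\sup_uE|X(u)|^{ds}<\infty .$$

In particular, $\|E\xi_i\|$ is bounded. The implication from left to right follows by subtracting consecutive partial sums of $\xi_i-E\xi_i$.

For the converse, fix $\gamma,\delta>0$, and put $x=\gamma n^{1/p}$ and $y=\delta n^{1/p}$. Almost surely, $\max_{i\le n}\|\xi_i\|\le y$ for all large $n$. Let $\xi_i'(t)=\xi_i(t)\mathbb I(|\xi_i(t)|\le y)$. Uniformly in $t$,

$$\sum_{i\le n}|E\xi_i(t)-E\xi'_i(t)|\le cny^{1-s}=o(n^{1/p}),\qquad\sum_{i\le n}\operatorname{var}\xi_i'(t)\le v:=cny^{2-s}.$$

The inequality of Bennett (1962) gives

$$P\Big(\Big|\sum_{i\le n}\big(\xi'_i(t)-E\xi'_i(t)\big)\Big|>x\Big)\le2\Big(\frac{ev}{2xy}\Big)^{x/(2y)}=O\big(n^{-(s/p-1)\gamma/(2\delta)}\big).$$

Consider the product grid generated by $0$, $1$ and the points of $\mathcal T_1,\dots,\mathcal T_n$. It has $O(n^{d(1+a)})$ nodes. On each of its cells $\sum_{i\le n}(\xi_i-E\xi_i)$ is affine in each coordinate, so the norm of this sum is attained at a node. For $\delta$ small enough, the union bound over the nodes is summable in $n$. Hence $\limsup_nn^{1-1/p}\|\tilde T_n-\bar T_n\|\le\gamma$ a.s., for every $\gamma>0$.

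Finally, $E\xi_i(t)$ is a convex combination of values of $T$ at points within distance $\sqrt d\,\nu(\mathcal T_i)$ of $t$. This gives the bound on $\|\bar T_n-T\|$. The surface $T$ is continuous by Lemma 1, so the bound tends to zero under (D.2′). The last assertion follows from the case $p=1$. $\square$

**Proof of Theorem 5.** We first show that $\sum_nM_nP(|\varepsilon|>n)<\infty$ implies

$$\Big\|\frac1n\sum_{i=1}^n\tilde\varepsilon_i\Big\|\to0\quad\text{a.s.} \tag{10}$$

Put $\rho_K=E[|\varepsilon|\mathbb I(|\varepsilon|>K)]$. Split each error into $\varepsilon\mathbb I(|\varepsilon|\le K)-E[\varepsilon\mathbb I(|\varepsilon|\le K)]$ and a remainder. The absolute value of the remainder is at most $|\varepsilon|\mathbb I(|\varepsilon|>K)+\rho_K$.

The average of the interpolated first parts attains its norm at one of $\sum_{i\le n}M_i$ observation points. By Hoeffding's inequality, applied given the design, this norm exceeds $\delta$ with probability at most $2e^{-n\delta^2/(8K^2)}\sum_{i\le n}M_i$. This is summable in $n$.

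For the remainders, apply Lemma 5 to the constant random function $U\equiv|\varepsilon|\mathbb I(|\varepsilon|>K)$. It shows that the upper limit in (10) is at most $(2^{q+4}+1)\rho_K$. Letting $K\to\infty$ proves (10). With Theorem 2, sufficiency follows.

Conversely, assume the convergence in the theorem. Subtracting consecutive sums gives $\|\tilde X_n+\tilde\varepsilon_n\|/n\to0$ a.s. The same holds with an independent copy $\varepsilon'_{j,n}$ of the errors. Hence $\max_j|\varepsilon_{j,n}-\varepsilon'_{j,n}|/n\to0$ a.s. As in (8),

$$\sum_n\min\{1,M_nP(|\varepsilon-\varepsilon'|>n/2)\}<\infty .$$

The terms tend to zero, so the minimum can be dropped. For large $n$ we have $P(|\varepsilon-\varepsilon'|>n/2)\ge\frac12P(|\varepsilon|>n)$, and therefore $\sum_nM_nP(|\varepsilon|>n)<\infty$. Now (10) yields (iv) for $X$, and Theorem 2 yields (vi). $\square$

**Proof of Theorem 6.** Either side of the equivalence makes the variance function continuous, and hence bounded by some $c>0$. Choose $K$ with $P(\|X\|\le K)>1/2$. Chebyshev's inequality gives $|EX(t)|\le K+\sqrt{2c}$. Thus $\{X(t)\}$ is bounded in $L^2$, the mean function is continuous, and (W) holds for $d=1$ and $d=2$.

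If (vi) holds for $d=2$, then it also holds for $d=1$. Theorem 2 for these two orders shows that $\tilde\sigma_n=\frac1n\sum_i\tilde X_i^{\otimes2}-\bar X_n^{\otimes2}$ converges uniformly to $\sigma$ a.s.

Conversely, let $\|\tilde\sigma_n-\sigma\|\to0$ a.s. The identity

$$n\tilde\sigma_n(t,t)-(n-1)\tilde\sigma_{n-1}(t,t)=\frac{n-1}n\big(\tilde X_n(t)-\bar X_{n-1}(t)\big)^2$$

gives $\|\tilde X_n-\bar X_{n-1}\|=o(\sqrt n)$ a.s. Then $\|\bar X_n-\bar X_{n-1}\|=o(n^{-1/2})$, and summation gives $\|\bar X_n\|=o(\sqrt n)$. Therefore $\|\tilde X_n\|^2=o(n)$ a.s. This is (v) for $d=2$, and (vi) follows from Theorem 2. $\square$
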